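# A Soft Constraint of Equality: Shorter Proofs for Arc and Bounds Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to ask that variables mostly agree is to require that many pairs of them take the same value. Hebrard, Marx, O'Sullivan and Razgon proved that arc consistency on this constraint is NP-hard, even if each value lies in at most three domains. They also proved that, on interval domains, range and bounds consistency can be enforced in $\mathcal{O}(\min(\lambda^2,n^2)nm)$ steps, for $n$ variables, $\lambda$ values and total domain size $m$. We give a shorter proof of both statements, with the same restrictions and running time. The reduction uses no auxiliary values. The dynamic program uses the known recurrence, but runs directly on the lower bounds of the domains, so that the sweeps, the preprocessing algorithm and the theorem justifying that preprocessing all disappear. Our one lemma also yields a fixed-parameter algorithm for the maximum number of equal pairs, with exponential factor $2^k$ when $k$ values lie in three or more domains.

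## 1. Introduction

Agreement between decisions is often desirable even when it cannot be complete. For instance, when several people each choose a day to come to the office, one may want as many pairs of them as possible to meet. In constraint programming this preference is expressed by SoftAllEqual$_G^{min}$, which relaxes AllEqual using the graph-based cost of Petit, Régin, and Bessiere (2001).

Hebrard, Marx, O'Sullivan, and Razgon (2011) classified six soft constraints of difference and equality. Their main result settles the complexity of this one, and has two parts:

- Satisfying the constraint is NP-complete even if every value lies in at most three domains, so enforcing arc consistency is NP-hard (their Theorem 2).
- If the domains are intervals, the optimum can be computed in $\mathcal{O}(\min(\lambda^2,n^2)n)$ steps. Range consistency, and with it bounds consistency, can then be enforced in $\mathcal{O}(\min(\lambda^2,n^2)nm)$ steps (their Theorems 3–5).

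Their proof of the first part pads a matching instance with an extra value for every pair of variables. Their proof of the second begins with a dynamic program over all values, whose coefficients fill a three-index table and are computed by sweeping. For large $\lambda$, they then extend an occurrence function to half-integers, cut it into "crests", prove that contracting the crests preserves the optimum, and give an algorithm for finding them.

We prove both parts without these devices. For hardness it is enough to note that each variable has at most two partners. For intervals we use two observations. First, a group of equal variables can always move to the largest of its lower bounds, so no other value needs to be tried. Second, the number of intervals containing a point is the total minus those on its left and those on its right, so a subtraction replaces the sweep. The only result quoted in these proofs is the NP-completeness of exact cover.

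The exchange step and the shape of the recurrence are not new. They appear in Hebrard et al. (2011) and, for clique partitions of interval graphs, in Gijswijt, Jost, and Queyranne (2007). Our contribution is a direct route from them to the full theorem.

Section 2 fixes the notation. Sections 3 and 4 prove the two parts, and each closes with a comparison with earlier proofs. Section 5 gives a by-product on parameterised complexity, and Section 6 concludes.

## 2. Background

### 2.1 Constraint Satisfaction

Let $\mathcal{X}=\{X_1,\dots,X_n\}$ be a set of variables. Each $X\in\mathcal{X}$ has a finite non-empty domain $\mathcal{D}(X)\subset\mathbb{Z}$, with *lower bound* $\min(X)$ and *upper bound* $\max(X)$. Its *range* is the integer interval $[\min(X),\max(X)]$. We write $\Lambda$ for the union of the domains, $\lambda=|\Lambda|$, and $m=\sum_{X\in\mathcal{X}}|\mathcal{D}(X)|$. Arithmetic and elementary domain operations count as single steps.

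A *domain support* for a value $v$ of a variable is a satisfying assignment that gives it the value $v$ and keeps every variable in its domain. A *range support* need only keep every variable in its range. A constraint is *arc consistent* (AC) if every value of every variable has a domain support, and *range consistent* (RC) if every such value has a range support. It is *bounds consistent* (BC) if all lower and upper bounds have range supports. Thus RC implies BC.

### 2.2 The Soft Constraint of Equality

**Definition 1** (SoftAllEqual$_G^{min}$) *With $N$ a cost variable,*

$$\text{SoftAllEqual}_G^{min}(\mathcal{X},N)\iff N\ge|\{(i,j)\mid i<j,\ X_i\ne X_j\}|.$$

An *equality* of an assignment is an unordered pair of distinct variables with the same value. The constraint therefore asks for at least $\binom n2-N$ equalities. A *class* of an assignment is the set of all variables taking one of the values used. For $S\subseteq\mathcal{X}$, let $opt(S)$ be the largest number of equalities in an assignment of $S$, with $opt(\emptyset)=0$. An assignment reaching this number is *optimal*.

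## 3. The Complexity of Arc Consistency on SoftAllEqual$_G^{min}$

We reduce from the following problem, which is NP-complete (Garey & Johnson, 1979, problem SP2).

**Definition 2 (Exact Cover by 3-Sets)**
Data: *A finite set $U$ and a family $T$ of three-element subsets of $U$.*
Question: *Is some subfamily of $T$ a partition of $U$?*

**Theorem 1 (Hardness)** *Given $\mathcal{X}$ and an integer $K$, deciding whether $opt(\mathcal{X})\ge K$ is NP-complete, even if every value lies in at most three domains. Hence enforcing AC on* SoftAllEqual$_G^{min}$ *is NP-hard.*

**Proof.** An assignment is a certificate, so the problem is in NP.

Let $(U,T)$ be an instance of exact cover. We may assume that every element lies in some triple, since otherwise the answer is no. Take the elements as variables and the (numbered) triples as values, with

$$\mathcal{D}(u)=\{t\in T\mid u\in t\},\qquad K=n=|U|.$$

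Each value lies in exactly three domains, so each variable takes part in at most two equalities. An assignment therefore has at least $n$ equalities if and only if all its classes have size three.

$\Rightarrow$: Given an exact cover, assign to each element the triple that covers it. All classes have size three.

$\Leftarrow$: The class of a value $t$ is a subset of $t$. If all classes have size three, they are thus members of $T$, and they partition $U$.

Finally, with $N$ fixed to $\binom n2-K$, enforcing AC empties a domain exactly when $opt(\mathcal{X})<K$. □

Hebrard et al. (2011) allow three-dimensional matchings of any size $q$. To account for unmatched elements they add $\binom n2$ values and analyse the threshold $\lfloor(3q+n)/2\rfloor$. An exact cover leaves no element unmatched, which removes both steps. Exact covers are a familiar source of hardness for objectives that favour large classes. For example, Cardinal, Fiorini, and Joret (2008) and Cardinal and Dumeunier (2008) use them within more elaborate constructions.

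## 4. The Complexity of Bounds Consistency on SoftAllEqual$_G^{min}$

For a set $S$ of variables and a value $v$, let $S_v=\{X\in S\mid v\in\mathcal{D}(X)\}$. The following lemma holds for arbitrary domains. In its second statement, $v$ need not be the value that the class actually takes. This freedom is what makes preprocessing unnecessary.

**Lemma 1** *For every value $v$,*

$$opt(S)\ \ge\ \binom{|S_v|}{2}+opt(S\setminus S_v).\tag{1}$$

*The two sides are equal if $S_v$ contains a largest class $B$ of some optimal assignment of $S$.*

**Proof.** For (1), give the value $v$ to all of $S_v$ and assign the rest optimally.

Now take an optimal assignment with a largest class $B\subseteq S_v$. If there is some $X\in S_v\setminus B$, give the value $v$ to all of $B\cup\{X\}$. Since $B$ stays together, only equalities involving $X$ can be lost, and there are at most $|B|-1$ of these. On the other hand, $X$ gains $|B|$ equalities, which contradicts optimality. So $S_v=B$ is a class. The assignment thus has $\binom{|S_v|}{2}$ equalities involving $S_v$ and at most $opt(S\setminus S_v)$ others. □

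**Theorem 2 (Interval Domains)** *If the domains are intervals with $p$ distinct lower bounds, then $opt(\mathcal{X})$ can be computed in $\mathcal{O}(np^2)$ steps. Since $p\le\min(\lambda,n)$, this is $\mathcal{O}(\min(\lambda^2,n^2)n)$.*

**Proof.** Let $v_1<\dots<v_p$ be the lower bounds, and put $v_0=-\infty$ and $v_{p+1}=+\infty$. For $0\le a<b\le p+1$, define

$$\mathcal{X}_{a,b}=\{X\mid v_a<\min(X),\ \max(X)<v_b\},\qquad n_{a,b}=|\mathcal{X}_{a,b}|,\qquad C_{a,b}=opt(\mathcal{X}_{a,b}).$$

We want $C_{0,p+1}$. No lower bound lies strictly between $v_a$ and $v_{a+1}$, so $\mathcal{X}_{a,a+1}$ is empty and $C_{a,a+1}=0$. For $b\ge a+2$ we claim that

$$C_{a,b}=\max_{a<c<b}\left(\binom{n_{a,b}-n_{a,c}-n_{c,b}}{2}+C_{a,c}+C_{c,b}\right).\tag{2}$$

Let $S=\mathcal{X}_{a,b}$. An interval that misses $v_c$ lies wholly on one side of it. Hence $S\setminus S_{v_c}$ is the disjoint union of $\mathcal{X}_{a,c}$ and $\mathcal{X}_{c,b}$, and no equality can join these two sets. The term of index $c$ in (2) is therefore the right-hand side of (1) for $v=v_c$, and is at most $C_{a,b}$.

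It remains to find a term equal to $C_{a,b}$. If $S$ is empty, all terms are zero. Otherwise, let $B$ be a largest class of an optimal assignment of $S$, let $w$ be its value, and let $v_c=\max_{X\in B}\min(X)$. Then $a<c<b$, and every $X\in B$ satisfies

$$\min(X)\le v_c\le w\le\max(X).$$

So $B\subseteq S_{v_c}$, and by Lemma 1 this term equals $C_{a,b}$.

The list $v_1,\dots,v_p$ is built by insertion in $\mathcal{O}(np)$ steps. We then treat the $\mathcal{O}(p^2)$ pairs $(a,b)$ by increasing $b-a$. For each pair, counting $n_{a,b}$ directly and evaluating (2) take $\mathcal{O}(n)$ steps. □

As an example, take the domains $[1,10]$, $[10,30]$, $[20,40]$ and $[40,50]$. Table 1 shows the last application of (2), which gives $C_{0,5}=2$. Only four of the fifty values are ever tried.

| $v_c$ | $n_{0,5}-n_{0,c}-n_{c,5}$ | $C_{0,c}$ | $C_{c,5}$ | Term of (2) |
|---|---|---|---|---|
| 1 | $4-0-3=1$ | 0 | 1 | 1 |
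| 10 | $4-0-2=2$ | 0 | 1 | 2 |
| 20 | $4-1-1=2$ | 0 | 0 | 1 |
| 40 | $4-2-0=2$ | 1 | 0 | 2 |

Table 1: The final step of the dynamic program on four intervals.

As in Hebrard et al. (2011), filtering is done by testing the values one at a time.

**Theorem 3 (Range and Bounds Consistency)** *For arbitrary domains, the values with no range support on* SoftAllEqual$_G^{min}$ *can be identified in $\mathcal{O}(\min(\lambda^2,n^2)nm)$ steps. If the domains are intervals, deleting these values enforces RC, and hence BC.*

**Proof.** Replace every domain by its range. A value $t$ of $N$ has a range support if and only if $t\ge\binom n2-opt(\mathcal{X})$. A value $v$ from the original domain of $X$ has one if and only if the optimum with $X$ restricted to $[v,v]$ is at least $\binom n2-\max(N)$. In each of these $m+1$ instances, all lower bounds belong to the original set $\Lambda$. So $p\le\min(\lambda,n)$, and Theorem 2 gives the running time.

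If the domains are intervals, range supports are domain supports. Every value used in a support is then itself a supported domain value, so all supports survive the deletions. □

Interval domains are the standing assumption in Section 6 of Hebrard et al. (2011), whose procedure makes the same single pass. If domains have holes, a bound may jump over a hole and invalidate an earlier support, in their procedure as in ours. A fixed point is still reached in polynomial time. Test the $2n$ bounds, delete one that fails, and repeat. After at most $m$ deletions, either a domain is empty or all bounds pass. In the latter case one full pass changes no range in $\mathcal{X}$ and gives RC. This solves $\mathcal{O}(nm)$ instances of Theorem 2 in all.

Lemma 1 and Theorem 2 replace Theorems 3 and 4 and Algorithms 3 and 4 of Hebrard et al. (2011), as well as the distinction between $\lambda\le n$ and $\lambda>n$. The optimisation problem has also been solved in the language of interval graphs. Gijswijt et al. (2007) split the intervals at a point in the same way, for the much wider class of value-polymatroidal costs given by an oracle. Restricting attention to endpoints is standard in that setting. Here a count of partners replaces their argument about set functions, and the subtraction in (2) replaces the oracle. Konstantinidis and Papadopoulos (2019) treat the problem under the name Cluster Deletion, using a four-index table and a sequence of lemmas on clique paths.

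## 5. Parameterised Complexity

Call a value *heavy* if it lies in at least three domains. Hebrard et al. (2011) obtain fixed-parameter tractability in the number of heavy values by enumerating permutations. Lemma 1 shows that subsets suffice. They also treat a finer parameter, which we do not revisit.

**Theorem 4 (FPT – number of heavy values)** *For arbitrary domains with $k$ heavy values, $opt(\mathcal{X})$ can be computed in $2^k m^{\mathcal{O}(1)}$ steps.*

**Proof.** For a set $H$ of heavy values, let $S(H)$ be the set of variables whose domains avoid $H$. Join two variables of $S(H)$ when their domains meet, and let $\mu(H)$ be the size of a maximum matching in this graph. It can be computed in polynomial time (Edmonds, 1965). We claim that $opt(S(H))$ is the largest of $\mu(H)$ and the numbers

$$\binom{|S(H)_v|}{2}+opt(S(H\cup\{v\})),\qquad v\text{ heavy},\ v\notin H.$$

None of these exceeds $opt(S(H))$, by (1) and because each matched pair can be given a common value. Conversely, consider an optimal assignment of $S(H)$. If no class has more than two members, its equalities form a matching. Otherwise the value $v$ of a largest class is heavy and not in $H$, and Lemma 1 shows that its term equals $opt(S(H))$.

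Treating the $2^k$ sets $H$ by decreasing size gives $opt(S(\emptyset))=opt(\mathcal{X})$. □

## 6. Conclusion

We have reproved the main result of Hebrard et al. (2011) on SoftAllEqual$_G^{min}$. Hardness with three occurrences per value follows from reading an exact cover instance as a set of domains. The running time on interval domains follows from one exchange lemma and one recurrence over the lower bounds. Filtering still solves a separate instance for every value, and we leave open whether all values can be tested at the cost of a single one.
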